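# Counting and Computing the Prominent Modes of Well-Conditioned Log-Concave Mixtures in Any Dimension

Claude

*Autonomous unpublished manuscript*

Persistence-based clustering identifies the clusters of a density with its prominent peaks. We determine how many such peaks a mixture of $n$ components can have, up to a factor $\log\log n$ in the exponent. Prominence is measured on the log-density, and the components are strongly log-concave, with all Hessian eigenvalues within a common factor $\kappa$. For fixed $\kappa$ and a fixed prominence threshold, there are at most $n^{O(\log n\log\log n)}$ prominent peaks, whatever the dimension, the weights and the heights of the peaks. In a suitable dimension, an ordinary Gaussian kernel estimator can have $n^{\Omega(\log n)}$ of them.

We also give a randomized algorithm that approximates the whole 0-dimensional persistence diagram of the log-density of such a mixture, with no cut-off at low densities. For fixed $\kappa$, fixed accuracy and polynomially spread components, it uses $d^{O(1)}n^{O(\log n\log\log n)}$ evaluations and convex minimizations in dimension $d$. The size of the output alone shows that this is nearly optimal.

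Additional Key Words and Phrases: Clustering, Mode Seeking, Topological Persistence, Mixture Models, Random Matrices

## 1. INTRODUCTION

A density can be said to have $n$ clusters because it is a sum of $n$ simple bumps, or because it has $n$ peaks. The two notions meet whenever a mode-seeking method such as Mean-Shift is run on a kernel estimator or a fitted mixture. They disagree, because overlapping bumps create peaks of their own. Three lines of work bear on this phenomenon.

*Counting all modes.* Sums of $n$ equal isotropic Gaussians can have about $n^{1.26}$ modes [Edelsbrunner et al. 2013]. General Gaussian mixtures in $\mathbb R^d$ can have $\binom nd+n$ modes, and they have at most $2^{d+\binom n2}(5+3d)^n$ non-degenerate critical points [Améndola et al. 2020]; see [Nguyen 2026] for later bounds. Finiteness of the set of modes was settled only recently [Améndola and Rodriguez 2026; Okuno 2026]. These results do not distinguish a cluster from a ripple, and the upper bounds rely on the analytic form of the components.

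*Finding high modes.* The highest mode of a kernel estimator can be approximated in quasi-polynomial time in any dimension [Lee et al. 2019; Luo et al. 2023]. Subsampling preserves the persistence diagram up to an additive error on the density [Phillips et al. 2015]. Such methods only see levels above a floor, and their cost grows as the floor is lowered. Carlsson and Carlsson [2023] describe all superlevel-sets of a Gaussian estimator by convex duality, and build complexes from samples of this description.

*Persistence-based clustering.* The ToMATo algorithm [Chazal et al. 2013] keeps the peaks whose prominence exceeds a threshold. Its authors observe that triangulating the domain is intractable in high dimensions, and they use a graph on the data instead. Their guarantees still require the vertices to be dense in a superlevel-set, which in general takes exponentially many points in the dimension.

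This leaves a basic question open. Is the prominent part of the landscape itself exponentially complex, or can it always be captured by a small graph?

*Our results.* We measure prominence on $\log f$, so that a peak is prominent when the density must drop by a given factor on the way to any higher point. This does not depend on normalization, and it matches the logarithmic scale on which Chazal et al. [2013] read their protein data. For $n$ components with a fixed condition number and a fixed threshold, we show that the largest possible number of prominent peaks, over all dimensions, is

$$\exp\big((\log n)^{2+o(1)}\big).$$

When the components are polynomially spread, a graph of about this size, times a polynomial in $d$, captures the whole diagram.

Without a threshold there is no bound at all. For two unit Gaussians centered at $\pm1$, the second derivative of $\log f$ vanishes at $0$. An arbitrarily $C^2$-small change of the exponents therefore creates arbitrarily many modes.

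*Paper layout.* Part I (Sections 2–4) presents the algorithm and the guarantees. Part II (Sections 5–9) contains the proofs, with one random matrix computation deferred to Appendix A. We report no experiments.

# PART I: APPROACH AND GUARANTEES

## 2. THE ALGORITHM

*The continuous setting.* Let $n\ge2$ and $\kappa\ge1$. A *$\kappa$-conditioned mixture* on $\mathbb R^d$ is a function

$$f=\sum_{i=1}^ne^{-\varphi_i},\qquad \varphi_i\in C^2,\qquad \kappa^{-1}I\preceq\nabla^2\varphi_i\preceq I .$$

Weights are absorbed into the $\varphi_i$, and the upper bound fixes the unit of length. Gaussian kernel estimators have $\kappa=1$. Gaussian mixtures whose covariance eigenvalues all lie within a factor $\kappa$ are also covered.

We write $g=\log f$, $L=\log n$ and $F^t=\{g\ge t\}$, and we let $x_i$ be the minimizer of $\varphi_i$. We also set

$$w_i(x)=e^{-\varphi_i(x)-g(x)},\qquad y_i(x)=-\nabla\varphi_i(x),\qquad \mu(x)=\nabla g(x)=\sum_iw_i(x)y_i(x).$$

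Thus $w(x)$ is a probability vector. For $\alpha\in\mathbb R^n_{\ge0}$ we put $\varphi_\alpha=\sum\alpha_i\varphi_i$ and $y_\alpha=\sum\alpha_iy_i$.

A point $x$ is a *$\tau$-peak* if it maximizes $g$ on its connected component in $F^{g(x)-\tau}$. Two $\tau$-peaks with the same height and the same component are identified. Their number $N_\tau(f)$ is the number of points of prominence greater than $\tau$ in the 0-dimensional persistence diagram $\mathrm D_0g$.

*The discrete setting.* A critical point $x$ minimizes the convex function $\varphi_{w(x)}$. It could therefore be estimated from indices drawn from $w(x)$, if that vector were known. We substitute a guess that improves along with the estimate. Since $\nabla^2g\succeq-I$, the function $z\mapsto g(z)+2|z-c|^2$ is strongly convex for each $c$. Let $z(c)$ be its minimizer, and let $\pi_c=w(z(c))$.

The procedure $\mathtt{Sample}(\alpha,s)$ draws $i_1$ uniformly from $\{1,\dots,n\}$. For $j=1,\dots,s$ it then sets

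$$c_j=\operatorname{argmin}\Big(\varphi_\alpha+\frac1j\sum_{l\le j}\varphi_{i_l}\Big)$$

and draws $i_{j+1}$ from $\pi_{c_j}$. It returns $c_s$. The offset $\alpha$ will stand in for components that are too steep to be sampled.

**ALGORITHM 1** (the parameters $r,s,\mathcal A,J$ are set in Section 3)

1. Take as seeds all the $x_i$ and all the points $z_{ij}=\operatorname{argmin}\max(\varphi_i,\varphi_j)$.
2. Repeat $J$ times: draw $\alpha\in\mathcal A$ uniformly, and add one seed. By a fair coin, this seed is $\mathtt{Sample}(\alpha,s)$ or $\operatorname{argmin}\varphi_\alpha$ (read as $x_1$ if $\alpha=0$).
3. From each seed, iterate $x\leftarrow x+\mu(x)$ until $|\mu(x)|\le r$. Let $Q$ consist of all seeds and iterates, with values given by $g$.
4. Join every pair $p,q\in Q$ through an extra node. Its value is the least value of $g$ on a grid of the segment $[p,q]$. The grid includes $p$ and $q$, and is fine enough to give $\min_{[p,q]}g$ within $\varepsilon$.
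5. Run ToMATo on this graph, omitting its final filter on heights.

Step 4 follows a suggestion of Chazal et al. [2013] for handling long Delaunay edges.

*Complexity model.* An *operation* is a real arithmetic step (including $\exp$ and $\log$), a random draw, an evaluation of some $\varphi_i$ or its gradient, or one of the strongly convex minimizations above. These minimizations are taken to be exact. We do not analyze bit complexity.

## 3. PARAMETER SELECTION

The user supplies an accuracy $\varepsilon\in(0,1]$ and a *spread* $\Delta\ge1$. After adding a common constant to the $\varphi_i$, we require $|x_i-x_j|\le\Delta$ and $0\le\varphi_i(x_i)\le\Delta^2$ for all $i,j$. Set

$$\Lambda=\log\frac{20n\kappa\Delta}{\varepsilon},\qquad r=\frac{\sqrt\varepsilon}{20\kappa^2},\qquad R=\frac{100\Lambda}{r},$$

$$s=\lceil128\kappa^2R^2/r^2\rceil,\qquad s_0=\lceil(4000\kappa/r)^2\Lambda\rceil .$$

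Let $\mathcal A$ be the set of vectors in $[0,2]^n$ with at most $2s_0$ non-zero entries, each a multiple of $r/(100n\kappa^2\Delta)$. Then $\log|\mathcal A|=O(s_0\Lambda)$. Finally, for a large absolute constant $C$, let

$$E=(2\kappa/\varepsilon)^C\Lambda^2\log\Lambda,\qquad J=\lceil(d+1)e^{2E}\rceil .$$

## 4. THEORETICAL GUARANTEES

The first two results concern the landscape itself and need no bound on the spread.

**RESULT 1 (THEOREM 7.2).** *For fixed $\kappa$ and $\tau>0$, every $\kappa$-conditioned mixture of $n$ components, in any dimension, has $N_\tau\le n^{O(\log n\log\log n)}$.*

A component that is very steep at a peak offers a cheap way to escape from it. At a prominent peak, the gradients $y_i$ therefore have second moment $O(L^2/\tau)$ under $w$. This quantity takes the place of the dimension in the analysis of $\mathtt{Sample}$. The square on $L$ cannot be avoided:

**RESULT 2 (THEOREM 9.1).** *For fixed $\tau>0$ and all large $n$, some Gaussian kernel estimator on $n$ points, in a suitable dimension, has $N_\tau\ge n^{\Omega(\log n)}$.*

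The peaks in this construction lie at about $\exp(-\Theta(\log^2n))$ times the maximal density. They are invisible above any polynomial floor. The algorithm sees them, together with all the passes between peaks:

**RESULT 3 (THEOREM 8.1).** *For a $\kappa$-conditioned mixture of spread $\Delta$, with probability at least $0.99$, Algorithm 1 finds $\mathrm D_0g$ within bottleneck distance $2\varepsilon$. For fixed $\kappa,\varepsilon$ and $\Delta\le n^{O(1)}$, it uses $d^{O(1)}n^{O(\log n\log\log n)}$ operations.*

The estimators of Result 2 have $\Delta\le L$. Any diagram within distance $2\varepsilon$ of theirs has at least $N_4=n^{\Omega(\log n)}$ points off the diagonal. So any method that lists these points needs that many steps.

# PART II: THEORETICAL ANALYSIS

Throughout, $c$ and $C$ used as coefficients denote positive absolute constants whose values may change.

## 5. BACKGROUND

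For a probability vector $v$, the relative entropy satisfies $\mathrm{KL}(v\|w(x))=\sum v_i\log v_i+\varphi_v(x)+g(x)$. Hence, for any $x$ and $x'$,

$$g(x')-g(x)=\varphi_v(x)-\varphi_v(x')+\mathrm{KL}(v\|w(x'))-\mathrm{KL}(v\|w(x)).\tag{1}$$

This identity underlies the modal EM algorithm [Li et al. 2007] and the duality of Carlsson and Carlsson [2023]. Since $\nabla^2\varphi_v\preceq I$, it gives

$$g(x+z)\ge g(x)-\mathrm{KL}(v\|w(x))+\langle y_v(x),z\rangle-\tfrac12|z|^2.\tag{2}$$

In particular $g(x+\mu(x))\ge g(x)+|\mu(x)|^2/2$, and the segment from $x$ to $x+\mu(x)$ lies in $F^{g(x)}$.

We also use the following standard facts.

- *Convexity.* If $\nabla^2\psi\succeq\kappa^{-1}I$, then $|x-\operatorname{argmin}\psi|\le\kappa|\nabla\psi(x)|$. If also $\nabla^2\psi\preceq I$, then $\psi(x)-\min\psi\ge|\nabla\psi(x)|^2/2$.
- *Entropy.* Relative entropy is convex and is at most the $\chi^2$-divergence. Its chain rule gives, for any event $A$,
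$$\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2\ \ge\ \mathsf P(A)\,\mathrm{KL}(\mathsf P(\cdot|A)\|\mathsf Q)\ \ge\ \mathsf P(A)\log\frac1{\mathsf Q(A)}.\tag{3}$$
- *Maurey's lemma* [Pisier 1981]. If $q_j\ge0$ and $\sum q_j|p_j|=m$ for Euclidean vectors $p_j$, then $\sum q_jp_j$ is within $m/\sqrt{s_0}$ of a non-negative combination of at most $s_0$ of the $p_j$. Indeed, average $s_0$ independent copies of $mp_j/|p_j|$, drawn with probabilities $q_j|p_j|/m$.
- *Nets* [Haussler and Welzl 1987]. With probability $0.99$, a set of $O(d\,\delta^{-1}\log(2/\delta))$ independent draws from a probability measure on $\mathbb R^d$ meets every ball of measure at least $\delta$.
- *Stability* [Chazal et al. 2009]. Tame persistence modules that are $\delta$-interleaved have diagrams within bottleneck distance $\delta$.

A connected component of $F^t$ lies in one path component of $F^{t'}$ for every $t'<t$. We may therefore use connected components without changing the diagram.

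## 6. SAMPLING NEAR A CRITICAL POINT

The vector $\pi_c$ is a good guess simultaneously for all nearly critical points close to $c$.

**LEMMA 6.1.** *For all $x$ and $c$, we have $\mathrm{KL}(w(x)\|\pi_c)\le4|x-c|^2+|\mu(x)|^2/2$.*

PROOF. Let $z=z(c)$ and $w=w(x)$. By (1), the left side equals $g(z)-g(x)+\varphi_w(z)-\varphi_w(x)$. The minimality of $z$ gives $g(z)-g(x)\le2|x-c|^2-2|z-c|^2$. Moreover,

$$\varphi_w(z)-\varphi_w(x)\le\tfrac12|\mu(x)|^2+|z-x|^2\le\tfrac12|\mu(x)|^2+2|z-c|^2+2|x-c|^2.$$

Adding the two bounds proves the lemma. □

The next argument is modeled on the redundancy bounds for predictive universal codes [Rissanen 1984].

**LEMMA 6.2.** *Let $u$ be a probability vector, let $\alpha\ge0$, and let $x^*=\operatorname{argmin}(\varphi_\alpha+\varphi_u)$. Suppose that*

$$\sum_iu_i|y_i(x^*)|^2\le V,\qquad \mathrm{KL}(u\|\pi_c)\le16|c-x^*|^2+\omega\ \text{ for all }c.$$

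*Then, for any positive integer $s\ge2\kappa^2V/\rho^2$, the output of $\mathtt{Sample}(\alpha,s)$ is within $\rho$ of $x^*$ with probability at least*

$$\exp\big(-2[L+1+16\kappa^2V(1+\log s)+\omega s]\big).$$

PROOF. Let $\mathsf Q$ be the law of $(i_1,\dots,i_s)$ in the procedure, and let $\mathsf P=u^{\otimes s}$. Under $\mathsf P$, the gradient at $x^*$ of the function minimized by $c_j$ is an average of $j$ independent centered vectors, each of second moment at most $V$. Hence $\mathbb E_{\mathsf P}|c_j-x^*|^2\le\kappa^2V/j$. In particular the event $A=\{|c_s-x^*|\le\rho\}$ has $\mathsf P(A)\ge1/2$. By the chain rule,

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le L+\sum_{j<s}\mathbb E_{\mathsf P}\,\mathrm{KL}(u\|\pi_{c_j})\le L+16\kappa^2V(1+\log s)+\omega s.$$

Now apply (3). □

## 7. BOUNDING THE NUMBER OF PROMINENT PEAKS

**LEMMA 7.1.** *If $x$ is a $\tau$-peak and $0<\tau\le L$, then $\sum_iw_i(x)|y_i(x)|^2\le10L^2/\tau$.*

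PROOF. Evaluate everything at $x$, where $\mu=0$. Put $\lambda_i=\log(1/w_i)$, and let $e_i$ be the point mass at $i$. For $\delta\in[0,1]$, the vector $v=(1-\delta)w+\delta e_i$ has $y_v=\delta y_i$ and $\mathrm{KL}(v\|w)\le\delta\lambda_i$. So (2) gives

$$g(x+\delta y_i)\ge g(x)-\delta\lambda_i+\tfrac12\delta^2|y_i|^2 .$$

If $|y_i|^2>2\lambda_i$, this segment ends above $g(x)$. It must then dip below $g(x)-\tau$, which forces $\lambda_i^2/(2|y_i|^2)>\tau$. In either case $|y_i|^2\le2\lambda_i+\lambda_i^2/(2\tau)$.

We have $\sum w_i\lambda_i\le L$. The indices with $\lambda_i>L+a$ have total weight at most $e^{-a}$, so $\sum w_i\lambda_i^2\le(L+2)^2\le16L^2$. The sum in the statement is thus at most $2L+8L^2/\tau\le10L^2/\tau$. □

**THEOREM 7.2.** *Let $f$ be a $\kappa$-conditioned mixture of $n$ components in any dimension. For $0<\tau\le L$,*

$$\log N_\tau(f)\le C\kappa^2\,\frac{L^2}{\tau}\,\log\frac{2\kappa L}{\tau}.$$

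*For $\tau\ge L$, we have $N_\tau(f)\le n$.*

PROOF. Let $x,x'$ be distinct $\tau$-peaks with $g(x)\le g(x')$. By (2), the closed ball of radius $\sqrt{2\tau}$ about $x$ lies in $F^{g(x)-\tau}$, so it does not contain $x'$. The balls of radius $\rho=\sqrt{\tau/2}$ about distinct $\tau$-peaks are therefore disjoint.

For $\tau\le L$, apply Lemma 6.2 at each $\tau$-peak $x$, with

$$\alpha=0,\quad u=w(x),\quad V=10L^2/\tau,\quad \omega=0,\quad s=\lceil40\kappa^2L^2/\tau^2\rceil.$$

Here $x^*=x$, and the hypotheses hold by Lemmas 6.1 and 7.1. The law of $\mathtt{Sample}(0,s)$ does not depend on $x$. It gives each of the disjoint balls probability at least $\exp(-C\kappa^2(L^2/\tau)\log(2\kappa L/\tau))$, which proves the first bound.

For $\tau\ge L$, assign to each $\tau$-peak $x$ an index with $w_i(x)\ge1/n$. Then $[x,x_i]\subset F^{g(x)-L}$ by convexity of $\varphi_i$. So distinct $\tau$-peaks receive distinct indices. □

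## 8. APPROXIMATING THE WHOLE PERSISTENCE DIAGRAM

**THEOREM 8.1.** *Let $f$ be a $\kappa$-conditioned mixture of spread $\Delta$, and let $0<\varepsilon\le1$. Algorithm 1 uses $d^{O(1)}e^{O(E)}$ operations, where $E=(2\kappa/\varepsilon)^C\Lambda^2\log\Lambda$. With probability at least $0.99$, the diagram of its graph is within bottleneck distance $2\varepsilon$ of $\mathrm D_0g$.*

*On this event, if no prominence in $\mathrm D_0g$ lies in $[\tau-4\varepsilon,\tau+4\varepsilon]$ and $\tau>4\varepsilon$, then ToMATo with merging parameter $\tau$ returns exactly $N_\tau(f)$ clusters.*

Lemma 7.1 does not apply at a pass, where components can be arbitrarily steep. We will show that each nearly critical point can either be located anyway, or be bypassed through the seeds of Step 1.

Let $\mathcal C=\{|\mu|\le r\}$. For $x\in\mathcal C$, let $m(x)=\operatorname{argmin}\varphi_{w(x)}$. This point depends continuously on $x$, and $|m(x)-x|\le\kappa r$.

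Since $|y_i(x_1)|\le\Delta$, the minimizer of any non-zero $\varphi_\alpha$ is within $\kappa\Delta$ of $x_1$. Hence $|y_i|\le3\kappa\Delta$ both at $x$ and at $m(x)$.

At $x\in\mathcal C$, call an index $i$

- *active* if $w_i\ge e^{-\Lambda}$;
- *large* if $|y_i|\ge20\sqrt\Lambda$;
- *steep* if $|y_i|\ge R$.

Steep indices are large. By the choice of $\Lambda$,

$$\sum_{i\text{ inactive}}w_i\le\tfrac1{20},\qquad\sum_{i\text{ inactive}}w_i|y_i|\le1.\tag{4}$$

Form a graph $\mathcal H(x)$ on the large active indices. Join $i$ and $j$ when the segment $[y_i,y_j]$ misses the closed ball of radius $r_0=2\sqrt\Lambda$ about the origin.

Say that $x$ has *type I* if $\sum_{i\text{ steep}}w_i|y_i|\le100\sqrt\Lambda$ or $\mathcal H(x)$ is disconnected. Otherwise $x$ has *type II*.

**LEMMA 8.2.** *With probability at least $0.99$, every $x$ of type I has a seed within $r/2$ of $m(x)$.*

PROOF. By the net theorem, it suffices to fix $x$ and show that one round of Step 2 succeeds with probability at least $e^{-E}$. Write $m=m(x)$ and $y_i'=y_i(m)$. Then $\sum w_iy_i'=0$ and $|y_i'-y_i|\le1$. Rounding the entries of a vector $\alpha$ down to the grid of $\mathcal A$ changes $\sum\alpha_i(y_i',1)$ by at most $r/(16\kappa)$.

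*Case 1: $\sum_{i\text{ steep}}w_i|y_i|\le100\sqrt\Lambda$.* The steep indices have total weight $p\le1/2$. Let $u$ be $w$ conditioned on the other indices.

Apply Maurey's lemma to the vectors $(y_i',1)$ with $i$ steep, with weights $w_i/(1-p)$. Their weighted norms sum to at most $250\sqrt\Lambda$, so the error is at most $r/(16\kappa)$. The last coordinate keeps the coefficients below $2$. After rounding, we obtain $\alpha\in\mathcal A$ with

$$|\nabla(\varphi_\alpha+\varphi_u)(m)|\le r/(8\kappa).$$

The minimizer $x^*$ of $\varphi_\alpha+\varphi_u$ thus satisfies $|x^*-m|\le r/8$ and $|x^*-x|\le1/10$. By (3) and Lemma 6.1,

$$\mathrm{KL}(u\|\pi_c)\le8|x-c|^2+r^2+2\log2\le16|c-x^*|^2+2 .$$

Lemma 6.2 applies with $V=4R^2$, $\omega=2$ and $\rho=r/4$. Its probability bound, divided by $2|\mathcal A|$, is at least $e^{-E}$.

*Case 2: $\mathcal H(x)$ is disconnected.* We first show that the gradients concentrate near a line. Write $\hat y=y/|y|$. If $i,j$ are non-adjacent vertices of $\mathcal H(x)$, then $|(1-\delta)y_i+\delta y_j|\le r_0$ for some $\delta\in(0,1)$. The inequality $|\hat a-\hat b|\le2|a-b|/\max(|a|,|b|)$ then gives

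$$|\hat y_i+\hat y_j|\le4r_0/\min(|y_i|,|y_j|).$$

Let $i_0$ be the vertex with the largest $|y_i|$, let $A$ be its component, and let $e=\hat y_{i_0}$. Let $j_0$ be the vertex outside $A$ with the largest norm, and call this norm $Y$. Let $\Pi$ be the projection onto $e^\perp$.

A vertex $j\notin A$ has $|\Pi y_j|\le4r_0$, by comparison with $i_0$. A vertex $i\in A$ has $|\hat y_i-e|\le8r_0/\min(|y_i|,Y)\le4/5$, by comparison with $j_0$. So, for $i\in A$,

$$\langle y_i,e\rangle\ge|y_i|/2,\qquad|\Pi y_i|\le8r_0(1+|y_i|/Y).$$

All active indices outside $A$ have $|y_i|\le Y$. As $|\mu|\le1$, taking the $e$-component of $\mu$ and using (4) gives $\sum_Aw_i|y_i|\le2(Y+2)\le3Y$. Altogether,

$$\sum_iw_i|\Pi y_i'|\le32r_0+10r_0+2 .$$

Next consider the polytope of probability vectors $v$ with $\langle\sum v_iy_i',e\rangle=0$. It contains $w$, and each of its vertices has at most two non-zero entries. Write $w=\sum q_jv^j$ as a convex combination of vertices, and put $p_j=\sum_iv^j_iy'_i\in e^\perp$. Then $\sum q_jp_j=0$ and $\sum q_j|(p_j,1)|\le250\sqrt\Lambda$.

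Maurey's lemma and rounding give $\alpha\in\mathcal A$ with $\sum\alpha_i\ge1/2$ and $|\nabla\varphi_\alpha(m)|\le r/(8\kappa)$. Its minimizer is within $r/4$ of $m$, and it is chosen with probability at least $1/(2|\mathcal A|)\ge e^{-E}$. □

Assume from now on that the conclusion of Lemma 8.2 holds. Two points of $Q$ are *linked at level $t$* if a polygonal path with vertices in $Q$ joins them inside $F^t$.

The *anchors* of $x\in\mathcal C$ are of two kinds: the points of $Q$ within $r/2$ of $m(x)$, and the $x_i$ with $i$ active and steep at $x$. Every $x\in\mathcal C$ has an anchor. This follows from Lemma 8.2 for type I, and from (4) for type II.

**LEMMA 8.3.** *Let $x\in\mathcal C$.*

*(i) If $i,j$ are adjacent in $\mathcal H(x)$, then $x_i$ and $x_j$ are linked at level $g(x)$.*

*(ii) If $|p-x|\le2\kappa r$, the segment from $p$ to any anchor of $x$ lies in $F^{g(x)-\varepsilon}$.*

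*(iii) Any two anchors of $x$ are linked at level $g(x)-\varepsilon$.*

PROOF. For an active index $i$ and any $z$,

$$-\varphi_i(x+z)\ge g(x)-\Lambda+\langle y_i,z\rangle-\tfrac12|z|^2.\tag{5}$$

(i) Let $z$ be the point of $[y_i,y_j]$ nearest to the origin. Both $\langle y_i,z\rangle$ and $\langle y_j,z\rangle$ are at least $|z|^2>4\Lambda$. By (5), $\max(\varphi_i,\varphi_j)\le-g(x)$ at $x+z$, and hence at $z_{ij}$. By convexity, the path $x_i,z_{ij},x_j$ lies in $F^{g(x)}$.

(ii) By (2) with $v=w$, the ball of radius $\sqrt\varepsilon=20\kappa^2r$ about $x$ lies in $F^{g(x)-\varepsilon}$. This settles anchors of the first kind.

Now let $i$ be active and steep, and put $Y=|y_i(x)|$. By (5), $\varphi_i(p)\le-g(x)+3\kappa rY$. Also $|p-x_i|\ge|y_i(p)|\ge Y/2$, and

$$\frac{\varphi_i(p)-\varphi_i(x_i)}{|p-x_i|}\ge\frac{|y_i(p)|}{2\kappa}\ge\frac Y{4\kappa}.$$

By convexity, $\varphi_i\le-g(x)$ on the part of $[p,x_i]$ at distance at least $12\kappa^2r$ from $p$. The rest of the segment lies in the ball above.

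(iii) If there is an anchor of the first kind, take it as $p$ in (ii). Otherwise $x$ has type II, so $\mathcal H(x)$ is connected and (i) applies. □

**LEMMA 8.4.** *If $|\mu(x)|=r$, then $x+\mu(x)$ is joined by a path in $F^{g(x)+r^2/10}$ to a point of $Q$ that is linked to the anchors of $x$ at level $g(x)-\varepsilon$.*

PROOF. Suppose $x$ has type I. The convex set $\{\varphi_w\le\varphi_w(x)-r^2/4\}$ contains $x+\mu$ and every point within $r/2$ of $m(x)$, so it contains an anchor. By (1), it lies in $F^{g(x)+r^2/4}$.

Suppose $x$ has type II. By Lemma 8.3, it suffices to reach $x_j$ for some large active $j$. Let $e=\mu/r$.

*Case 1: some active steep $j$ has $\langle y_j,e\rangle\ge-|y_j|/2$.* Use (2) with $v=(1-\delta)w+\delta e_j$ and $z=y_v$. Since $|z|^2\ge((1-\delta)^2r^2+\delta^2R^2)/2$, for all $\delta\in[0,1]$ we have

$$g(x+z)-g(x)\ge-\delta\Lambda+\frac{(1-\delta)^2r^2+\delta^2R^2}4\ge-\frac{2\Lambda^2}{R^2}+\frac{r^2}8\ge\frac{r^2}{10}.$$

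This path runs from $x+\mu$ to $x+y_j$, where $-\varphi_j\ge g(x)+1$ by (5). Continue straight to $x_j$.

*Case 2: there is no such $j$.* Let $S$ be the set of active steep indices and $N$ the set of the other active indices. By (4),

$$\sum_Nw_i\langle y_i,e\rangle\ge r+\tfrac12\sum_Sw_i|y_i|-1\ge r+49\sqrt\Lambda .$$

The first inequality also gives $w(N)\ge w(S)/2-1/R$. As $w(N)+w(S)\ge19/20$, we get $w(N)\ge1/4$.

Let $v=(1-\delta)w+\delta\,w(\cdot|N)$ and $z=y_v$. The $\chi^2$ bound gives $\mathrm{KL}(v\|w)\le3\delta^2$, while $\langle z,e\rangle\ge r+49\delta\sqrt\Lambda$. By (2), $g(x+z)\ge g(x)+r^2/2$ for all $\delta\in[0,1]$.

At $\delta=1$, the vector $z$ is an average of the $y_j$ over $N$, so some $j\in N$ has $\langle y_j,z\rangle\ge|z|^2$. This $j$ is large, and $-\varphi_j(x+z)\ge g(x)+1$ by (5). Continue straight to $x_j$. □

**LEMMA 8.5.** *Points of $Q$ in the same component of $F^t$ are linked at level $t-\varepsilon$.*

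PROOF. The claim is vacuous for $t>L$. We deduce it at $t$ from the claim at $t+r^2/20$. Let $S$ be a component of $F^t$. It is compact, and a maximizer of $g$ on $S$ is a critical point.

We cover $S$ by two families of sets. For $p\in Q$, let $Z_p$ be the closed set of points of $S\cap\mathcal C$ that have $p$ as an anchor. For each component $O$ of the open set $\{g>t+r^2/20\}$, let

$$Y_O=\{x\in S:\ |\mu(x)|\ge r,\ x+\mu(x)\in O\}.$$

The $Y_O$ partition the compact set $S\cap\{|\mu|\ge r\}$ into relatively open pieces. So finitely many are non-empty, and each is closed. Each non-empty $Y_O$ meets some $Z_p$, since otherwise it would be a proper, open and closed subset of $S$.

Consider the classes of $Q$ under linking at level $t-\varepsilon$. By induction, all points of $Q\cap O$ are in one class. If $Y_O$ meets $Z_p$, then Lemma 8.4 shows that $Q\cap O$ is non-empty and that its class contains $p$. If $Z_p$ meets $Z_q$, then $p$ and $q$ are in the same class by Lemma 8.3(iii).

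Each set of our finite closed cover thus carries a class, and intersecting sets carry the same one. Since $S$ is connected, only one class occurs.

Every $v\in Q\cap S$ belongs to that class. If $v\in\mathcal C$, this follows from Lemma 8.3(ii). Otherwise $v$ lies in some $Y_O$, and it is linked to $v+\mu(v)\in Q\cap O$. □

PROOF OF THEOREM 8.1. Let $\mathcal G^t$ be the subgraph on the nodes of value at least $t$. By Step 4, each component of $\mathcal G^t$ maps into a component of $F^{t-\varepsilon}$.

Conversely, a component of $F^t$ contains a critical point. By Lemma 8.3(ii), it is connected inside $F^{t-\varepsilon}$ to a point of $Q$. By Lemma 8.5, all such points of $Q$ lie in one component of $\mathcal G^{t-2\varepsilon}$.

These two maps commute with inclusions, and both compositions are induced by inclusions. They give a $2\varepsilon$-interleaving, so stability yields the bound on the diagrams. Matched prominences differ by at most $4\varepsilon$, which gives the statement on the number of clusters.

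For the cost, note that each seed minimizes some $\varphi_\alpha$. It therefore lies within $\kappa\Delta$ of $x_1$ and has $g\ge-2\kappa^2\Delta^2$. Each iteration of Step 3 gains at least $r^2/2$, and $g\le L$, so $|Q|\le Je^{O(\Lambda)}$. The diameter of $Q$ and the Lipschitz constant of $g$ on its convex hull are $e^{O(\Lambda)}$. The grids of Step 4 thus need $e^{O(\Lambda)}$ points each. □

## 9. KERNEL ESTIMATORS WITH MANY PROMINENT PEAKS

**THEOREM 9.1.** *If $1\le\tau\le c\log n$, there are points $x_1,\dots,x_n$ in a Euclidean space such that $f(x)=\sum_ie^{-|x-x_i|^2/2}$ satisfies*

$$\log N_\tau(f)\ge c\,(\log n)^2/\tau^2 .$$

We use $k\times k$ matrices because they have about $k^2$ entries, while their quadratic forms can be explored with $e^{O(k)}$ vectors. Notation introduced from here on is independent of Section 8.

Let $\mathrm{Sym}_k$ be the space of real symmetric matrices, with Frobenius norm $|\cdot|$ and operator norm $\|\cdot\|$. Define

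$$a(X)=\tfrac12\min_{z>\lambda_{\max}(X)}\big[kz-\log\det(z-X)\big].$$

Let $G(X)=(z-X)^{-1}$ at the minimizing $z$, so that $\operatorname{tr}G=k$. Up to normalization, $a$ is the saddle-point free energy of the spherical spin glass [Kosterlitz et al. 1976]. The following proposition is proved in Appendix A.

**PROPOSITION 9.2.** *There are absolute constants $c_0,\rho_0\in(0,1/2]$ and $C_0$ with the following property. For all large $k$, there exist an integer $D\in[c_0k^2,k^2]$, a linear map $\Gamma:\mathbb R^D\to\mathrm{Sym}_k$ of norm at most $3$, a number $\beta\in[1/2,1]$, and at least $e^D$ disjoint closed balls $B(\xi,\rho_0)$ with $|\xi|\le\sqrt k$. On each of these balls, $h(x)=a(\Gamma x)-\beta|x|^2/2$ satisfies*

$$h(x)\le h(\xi)-c_0|x-\xi|^2,\qquad\|\Gamma x\|\le3,\qquad\|G(\Gamma x)\|\le C_0 .$$

PROOF OF THEOREM 9.1. Let $q=\lceil C'\tau\rceil$ for a large absolute constant $C'$, and let $k=\lfloor L/(20q)\rfloor$. Then $k$ is large when $c$ is small. Put $N=kq$, so that $n\ge e^{20N}$.

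*A continuous mixture.* Let $\Xi$ be uniform on the sphere of radius $\sqrt N$ in $\mathbb R^{k\times q}$, and let $Z(X)=\mathbb E\exp(\operatorname{tr}(\Xi^TX\Xi)/2)$.

Take a Gaussian $k\times q$ matrix with independent columns of covariance $G(X)$. Let $p_X$ be the density of its squared norm at $N$. In polar coordinates,

$$p_X=c_N\,e^{-q\,a(X)}Z(X),$$

where $c_N$ depends only on $N$.

Suppose $\|X\|\le3$ and $\|G\|\le C_0$. Since $\operatorname{tr}G=k$, we have $z\le\lambda_{\max}+1$, so the eigenvalues of $G$ lie in $[1/7,C_0]$. The squared norm is then a sum of $N$ independent $\chi_1^2$ variables with weights in this interval, and its mean is $N$. Its characteristic function has modulus at most $(1+ct^2)^{-N/4}$. The central limit theorem and Fourier inversion therefore give $c\le\sqrt N\,p_X\le C$. Thus

$$\log Z(X)=q\,a(X)+\text{const}+O(1).\tag{6}$$

Here const does not depend on $X$, and the $O(1)$ term is bounded by an absolute constant.

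Put $\ell=\sqrt{q\beta}$ and $\upsilon=\Gamma^*(\Xi\Xi^T)/(2\ell)$. Then $|\upsilon|\le3k\sqrt q$. On the balls $B(\ell\xi,\ell\rho_0)$ we have $|\langle x,\upsilon\rangle|\le2N$, and (6) gives

$$\log\mathbb E\,e^{\langle x,\upsilon\rangle}-\tfrac12|x|^2=q\,h(x/\ell)+\text{const}+O(1).\tag{7}$$

*Discretization.* Draw $n$ independent copies $\upsilon_i$ of $\upsilon$. Fix $x$ in one of the balls. By Hoeffding's inequality, the empirical mean of $e^{\langle x,\upsilon_i\rangle}$ is within a factor $2$ of its expectation, except with probability $2\exp(-ne^{-8N}/2)$.

The logarithms of both means are $3k\sqrt q$-Lipschitz. The union of the balls has a $1/(3k\sqrt q)$-net of size at most $(Ck^2q)^D$. By a union bound, we can fix the $\upsilon_i$ so that (7) holds on all the balls with the empirical mean in place of the expectation.

*Equal weights.* In $\mathbb R^D\times\mathbb R^n$, let $x_i=(\upsilon_i,b_ie_i)$, where $b_i^2=9k^2q-|\upsilon_i|^2$. All the $x_i$ have norm $3k\sqrt q$, so

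$$f(x,x')=\text{const}\cdot e^{-(|x|^2+|x'|^2)/2}\sum_ie^{\langle x,\upsilon_i\rangle+b_ix_i'}.$$

Let $x$ lie in one of the balls, and let $|x'|\le\sqrt q$. Then $|b_ix_i'|\le3N$ and $\sum_i|b_ix_i'|\le3N\sqrt n$. The factors $e^{b_ix'_i}$ therefore increase the sum by at most $3N\sqrt n\,e^{5N}$. This is less than its value at $x'=0$, which is at least $ne^{-2N}$.

Combining this with (7) and Proposition 9.2, we obtain

$$g\big((\ell\xi,0)+v\big)\le g(\ell\xi,0)-c_0|v|^2+C\qquad\text{for all }v\in\mathbb R^{D+n}\text{ with }|v|\le\ell\rho_0 .$$

On the boundary of this ball, the drop from the center is at least $c_0\rho_0^2q/2-C$. This exceeds $\tau$ when $C'$ is large. A maximizer of $g$ in the ball is then a $\tau$-peak whose component stays inside the ball. The balls are disjoint, so $N_\tau\ge e^D\ge\exp(cL^2/\tau^2)$. □

## 10. CONCLUSION

For a fixed condition number and a fixed threshold, a mixture of $n$ components has at most $\exp((\log n)^{2+o(1)})$ prominent peaks, and this order is attained. For polynomially spread components, the whole diagram can be approximated at a comparable cost, with only polynomial dependence on the dimension. The algorithm establishes a complexity bound and is not meant to be practical as stated.

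Three questions remain open. We do not know whether the factor $\log\log n$ can be removed. The dependence on $\kappa$ and $\tau$ is not determined, and Theorems 7.2 and 9.1 differ by a factor $\tau$ in the exponent. Finally, we have treated only degree 0, and it is natural to ask for similar bounds on the long bars in higher degrees.

## A. APPENDIX — PROOF OF PROPOSITION 9.2

We choose $\Gamma$ at random and make a first-moment count of local maxima. The count is in the spirit of the Kac–Rice computations for spin glasses [Auffinger et al. 2013].

Let $M=k(k+1)/2=\dim\mathrm{Sym}_k$. Differentiating $a$ gives $\nabla a=G/2$, and its Hessian $H$ satisfies

$$\langle HV,V\rangle=\tfrac12\Big[\operatorname{tr}(GVGV)-\frac{(\operatorname{tr}G^2V)^2}{\operatorname{tr}G^2}\Big].\tag{8}$$

So $H$ is positive semidefinite, by Cauchy–Schwarz. It is dominated by an operator with eigenvalues $G_iG_j/2$ for $i\le j$, where the $G_i$ are the eigenvalues of $G$. Therefore

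$$\operatorname{tr}H\le\tfrac14(k^2+\operatorname{tr}G^2),\qquad\operatorname{tr}H^2\le\tfrac14(\operatorname{tr}G^2)^2,\qquad\|H\|\le\tfrac12\|G\|^2.\tag{9}$$

For bounded $G$, the average eigenvalue of $H$ is thus at most $1/2+o(1)$, whatever the spectrum. We will deform the spectrum so that stationarity requires $\beta>1/2$.

The parameters are chosen in the following order: a large integer $P$, then a small $\eta>0$, then $k\to\infty$. The constants $c,C,C_1$ depend on none of them. Put $\vartheta=1-1/P$ and $\gamma=\eta P^2/5$.

*Step 1: a deformed semicircle.* Let $\sigma$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials $U_j$ satisfy

$$\sum_{j\ge0}\theta^jU_j(\lambda)=\frac1{1+\theta^2-\theta\lambda},\qquad U_j[\lambda,\lambda']=\sum_{i+l=j-1}U_i(\lambda)U_l(\lambda').\tag{10}$$

Brackets denote divided differences, and the second identity follows from the first. Let $b=\sum_pb_pU_{p-1}$, where

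$$b_p\vartheta^p=2\ \text{ for }P<p\le2P,\qquad b_p\vartheta^p=-1\ \text{ for }2P<p\le3P,$$

and $b_p=0$ otherwise. Then $|b_p|\le C$, and

$$\sum_pp\,b_p\vartheta^p=\frac{P^2+P}2,\qquad\sum_pp(p-1)b_p\vartheta^p=-\frac{5P^3+P}3 .$$

Let $T(\lambda)=\lambda+\eta b(\lambda)$. For $(\theta,\eta)$ near $(\vartheta,0)$, the implicit function theorem gives a smooth $z=z(\theta,\eta)$ such that $\mathsf G=1/(z-\theta T)$ is positive and $\int\mathsf G\,d\sigma=1$. At $\eta=0$ we have $z=1+\theta^2$, and $\mathsf G$ is the generating function in (10).

Let $A(\theta,\eta)=\frac12[z-\int\log(z-\theta T)\,d\sigma]$. By stationarity in $z$ and orthonormality,

$$\partial_\theta A(\theta,0)=\frac\theta2,\qquad\partial_\eta A(\theta,0)=\frac12\sum_pb_p\theta^p .$$

Expand to first order in $\eta$. At $\theta=\vartheta$, for small $\eta$, we get

$$\tfrac12+\gamma<\partial_\theta A/\vartheta<1,\qquad\partial^2_\theta A<\tfrac12-4\gamma P.\tag{11}$$

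At $(\vartheta,0)$, identity (10) gives $\int\mathsf G^2d\sigma=1/(1-\vartheta^2)$, $\int(\partial_\theta\mathsf G)^2d\sigma=(1+\vartheta^2)/(1-\vartheta^2)^3$ and $\sup\mathsf G=P^2$. So, for small $\eta$,

$$\int\mathsf G^2d\sigma<P,\qquad\int(\partial_\theta\mathsf G)^2d\sigma<P^3,\qquad\sup\mathsf G<2P^2.\tag{12}$$

*Step 2: the probability of the deformation.* Let the columns $\Gamma e_1,\dots,\Gamma e_D$ be independent centered Gaussian vectors in $\mathrm{Sym}_k$ with covariance $I/M$. The dimension $D$ is fixed in Step 3.

The matrix $W=\sqrt k\,\Gamma e_1$ has density proportional to $\exp(-(k+1)\operatorname{tr}W^2/4)$. In probability, its spectral measure tends to $\sigma$ and its norm tends to $2$ [Anderson et al. 2010]. Choose sets $\mathcal T_k$ of matrices, with probability tending to $1$, on which both convergences are uniform. Let $\mathcal E$ be the event $W\in T(\mathcal T_k)$.

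We estimate its probability by a change of variables, as in [Johansson 1998]. For small $\eta$, the map $W_0\mapsto T(W_0)$ is injective on $\{\|W_0\|<3\}$. Its Jacobian is $\prod_{i\le j}(1+\eta b[\lambda_i,\lambda_j])$, where the $\lambda_i$ are the eigenvalues of $W_0$. Hence

$$\frac{\log\Pr(\mathcal E)}{k^2}\longrightarrow-\frac14\int(2\eta\lambda b+\eta^2b^2)\,d\sigma+\frac12\iint\log\big(1+\eta b[\lambda,\lambda']\big)\,d\sigma\,d\sigma .$$

Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. By (10), the terms linear in $\eta$ vanish, and the limit is at least $-\frac12\eta^2\sum p\,b_p^2$. For large $k$, therefore,

$$\Pr(\mathcal E)\ge\exp(-C\eta^2P^2k^2).\tag{13}$$

Consider the point $x=\vartheta\sqrt k\,e_1$, where $\Gamma x=\vartheta W$. Put $\beta(x)=\langle G,\Gamma x\rangle/(2|x|^2)$, which is the value of $\beta$ that makes the radial derivative of $h$ vanish.

On $\mathcal E$, the spectrum stays away from the pole of $\mathsf G$. So $a(\theta W)/k$, its $\theta$-derivatives and the normalized traces corresponding to (12) converge uniformly to their counterparts in Step 1. Note also that $HW=\partial_\theta G(\theta W)/2$. By (11) and (12), for large $k$ we have on $\mathcal E$

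$$\tfrac12+\gamma\le\beta(x)\le1,\qquad\langle H\Gamma e_1,\Gamma e_1\rangle\le\tfrac12-4\gamma P,\qquad|H\Gamma e_1|^2\le P^3/4.\tag{14}$$

We also have $\operatorname{tr}G^2\le Pk$, $\|G\|\le2P^2$, $\|\Gamma x\|\le5/2$ and $|\Gamma e_1|\le5/4$.

*Step 3: the other directions.* Condition on a matrix $W$ for which $\mathcal E$ holds. Let $\Gamma'$ be the restriction of $\Gamma$ to $e_1^\perp$, which is independent of $W$.

The Hanson–Wright inequality and a $1/4$-net of the unit sphere [Vershynin 2018] give an absolute $C_1\ge1$ with the following property. For any fixed positive semidefinite $H'$, with probability at least $1-2e^{-D}$,

$$\Gamma'^*H'\Gamma'\preceq\frac1M\Big(\operatorname{tr}H'+C_1\sqrt{D\operatorname{tr}H'^2}+C_1D\|H'\|\Big)I.\tag{15}$$

We now fix

$$D=\Big\lfloor\Big(\frac{\gamma}{4C_1P}\Big)^2M\Big\rfloor .$$

With this choice, (13) reads $\Pr(\mathcal E)\ge e^{-CD}$, where $C$ does not depend on $P$.

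The non-radial part of $\nabla h(x)$ is $\zeta=\Gamma'^*G/2$. Its $D-1$ coordinates are independent centered Gaussians of variance $\operatorname{tr}G^2/(4M)$. This variance lies between $1/(2k+2)$ and $P/(2k)$. Bounding the density from below on the ball of radius $1/k$ gives

$$\Pr\big(|\zeta|\le1/k\big)\ge\big(c/\sqrt{kPD}\big)^{D-1}.\tag{16}$$

Let $\Pi$ be the projection onto $G^\perp$ in $\mathrm{Sym}_k$, and let $\Gamma''=\Pi\Gamma'$. Then $\Gamma''$ is independent of $\zeta$, and $\|\Gamma'-\Gamma''\|\le2|\zeta|$. We claim that, with probability at least $1/2$,

$$\Gamma''^*H\Gamma''\preceq\big(\tfrac12+\tfrac\gamma3\big)I,\qquad|\Gamma''^*H\Gamma e_1|\le\tfrac14\gamma\sqrt P,\qquad\|\Gamma''\|\le\tfrac32.\tag{17}$$

For the first bound, apply (15) to $H'=\Pi H\Pi$. By (9), its three terms are at most $1/2+o(1)$, $\gamma/4$ and $\gamma^2P^2$. The last of these is below $\gamma/20$ for small $\eta$.

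For the second bound, the squared norm has mean at most $(D/M)P^3/4\le\gamma^2P/64$. By Markov's inequality, the bound holds with probability at least $3/4$. The third bound holds with probability tending to $1$, since $D/M$ is small. This proves the claim.

Suppose that $\mathcal E$, (17) and $|\zeta|\le1/k$ all hold. Let $\beta$ be $\beta(x)$ rounded up to a multiple of $k^{-2}$. Then $\|\Gamma\|\le3$ and $|\nabla h(x)|\le2/k$. For $v=v_1e_1+v'$ with $v'\perp e_1$, the bounds (14) and (17) give

$$\langle\nabla^2h(x)v,v\rangle\le-4\gamma Pv_1^2+\tfrac12\gamma\sqrt P\,|v_1||v'|-\tfrac23\gamma|v'|^2+o(1)|v|^2\le-\tfrac\gamma2|v|^2 .$$

*Step 4: counting.* Call a point $x$ of the sphere of radius $\vartheta\sqrt k$ *good for $\beta$* if

$$\|\Gamma\|\le3,\quad\|\Gamma x\|\le\tfrac52,\quad\|G(\Gamma x)\|\le2P^2,\quad|\nabla h(x)|\le\tfrac2k,\quad\nabla^2h(x)\preceq-\tfrac\gamma2I .$$

The law of $\Gamma$ is invariant under rotations of $\mathbb R^D$, so Steps 2 and 3 apply at every point of the sphere. There are at most $k^2$ possible values of $\beta$. By Fubini's theorem, (13) and (16), we can fix $\Gamma$ and $\beta$ so that the good points fill a fraction at least

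$$k^{-2}e^{-CD}\big(c/\sqrt{kPD}\big)^{D-1}$$

of the sphere.

The minimizer $z$ in the definition of $a$ is monotone in $X$ and commutes with adding scalars, so it is $1$-Lipschitz in operator norm. It follows from (8) and $|G|\ge\sqrt k$ that $G$ and $H$ are Lipschitz in operator norm near $\Gamma x$, for any good $x$. The size of the neighborhood and the Lipschitz constants depend only on $P$.

Hence there is $\rho_0=\rho_0(P,\eta)\le1/2$ such that $\nabla^2h\preceq-\frac\gamma4I$, $\|\Gamma\,\cdot\|\le3$ and $\|G\|\le4P^2$ on $B(x,4\rho_0)$. For large $k$, the function $h$ then has a local maximum $\xi$ within $8/(\gamma k)$ of $x$. This point satisfies $|\xi|\le\sqrt k$ and

$$h(x')\le h(\xi)-\tfrac\gamma8|x'-\xi|^2\qquad\text{for }x'\in B(\xi,3\rho_0).$$

Since $h$ is strictly concave on that ball, distinct points $\xi$ are more than $2\rho_0$ apart.

The balls $B(\xi,8/(\gamma k))$ cover the good points. Surface area is monotone under inclusion of convex bodies, so each ball covers a fraction at most $(8/(\gamma\vartheta k^{3/2}))^{D-1}$ of the sphere. By the choice of $D$, the number of points $\xi$ is therefore at least

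$$k^{-2}e^{-CD}\Big(\frac{c\,\gamma k}{\sqrt{PD}}\Big)^{D-1}\ \ge\ k^{-2}e^{-CD}\big(c\sqrt P\big)^{D-1}.$$

Here $c$ and $C$ do not depend on $P$. So the count exceeds $e^D$ for all large $k$, once $P$ is a large enough absolute constant. Fixing this $P$, and then $\eta$, makes $\gamma$, $\rho_0$ and the limit of $D/k^2$ positive absolute constants. This proves Proposition 9.2. □
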